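# Maximal growth of Granger causality with prediction horizon for continuous-time processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granger causality between continuous-time signals may be measured as an instantaneous rate $\mathcal R$, or at a finite prediction horizon $h$. We ask how large the finite-horizon measure can be when the rate is known. The natural ceiling is $\mathcal Rh$. We show that, under the condition Geweke required for his spectral decomposition, the true ceiling grows only as the square root of the horizon. For a univariate target it is exactly $-\log(1-\mu_0)$, where $\mu_0$ is Slepian's leading concentration eigenvalue for a disc at bandwidth $2\sqrt{\mathcal Rh}$. Asymptotically this is $4\sqrt{\mathcal Rh}$. We also find the exact ceiling when Geweke's condition fails, in which case linear growth becomes possible. For multivariate targets satisfying the condition, we determine the ceiling exactly in dimension two, and up to an additive error that vanishes at long horizons in every higher dimension. We give the corresponding discrete-time results, and identify the range over which causal, invertible filtering can move the finite-horizon causality of a given process.

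## 1 Introduction

Neural signals evolve in continuous time, influence one another after conduction delays, and reach the experimenter through tissue and instruments that act as filters. Granger causality (GC) measures directed dependence between such signals by how much the past of a source $Y$ improves prediction of a target $X$ (Granger, 1969; Geweke, 1982). For Gaussian processes it is twice the transfer entropy, and so may be read as information transfer (Barnett et al., 2009).

In continuous time there is no distinguished next step to predict. Barnett and Seth (2017) therefore defined two measures for continuous-time vector autoregressive (CTVAR) processes: the GC $\mathcal F(h)$ at horizon $h$, and its initial slope, the GC rate $\mathcal R$. Two facts from their study frame ours:

1. $\mathcal R=0$ if and only if $\mathcal F(h)=0$ at every horizon.
2. $\mathcal R$ is invariant under causal, invertible filtering, but $\mathcal F(h)$ is not.

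So the rate constrains finite-horizon GC without determining it. Here we ask *how much Granger causality a given rate can produce at a given horizon*. If information arrives at rate $\mathcal R$ for a time $h$, one expects the answer $\mathcal Rh$. This is indeed an upper bound, but for a large class of processes it has the wrong order of growth.

### 1.1 Contributions of this study

Whether growth can be linear turns out to depend on a condition that Geweke (1982) introduced for another purpose: to ensure that spectral GC integrates to time-domain GC. It holds automatically when there is neither feedback nor residual correlation. Under this condition, the best possible bound for a univariate target is

$$\mathcal F(h)\le \ell_0(\mathcal Rh),\qquad \ell_0(x)=4\sqrt x-\tfrac12\log x-\log 16\pi+o(1)\quad(x\to\infty),$$

where $\ell_0$ is given exactly by a prolate spheroidal eigenvalue. We then treat failure of the condition, filtering, multivariate targets and discrete time.

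### 1.2 Organisation

Section 2 reviews CTVAR processes and expresses finite-horizon GC in operator form. Section 3 states the results. Section 4 solves the filtering problem for a minimal process with causal delay, and Section 5 discusses implications. Proofs are given in the Appendices.

### 1.3 Notation and conventions

The target has dimension $n$, and the source has any finite dimension. Logarithms are natural, a prime marks the reduced regression, and a hat marks a Laplace transform. "The half-plane" means $\operatorname{Re}\zeta>0$.

For a bounded analytic matrix function $M(\zeta)$ on the half-plane, $M_h$ denotes the operator on $L^2[0,h]$ that applies the causal filter $M$ and discards the output after time $h$. Thus $(MN)_h=M_hN_h$ and $\|M_h\|\le\sup\|M(\zeta)\|$.

We use standard Hardy-space theory, including canonical factorisation, the Smirnov maximum principle, the Beurling–Lax theorem and unitary dilation (Sz.-Nagy and Foias, 1970; Rosenblum and Rovnyak, 1985). "Minimum-phase" means outer.

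## 2 CTVAR processes and Granger causality

Let $Z=(X,Y)$ be the stationary solution of

$$dZ(t)=\int_{[0,\infty)}A(du)\,Z(t-u)\,dt+dW(t). \tag{1}$$

Here $W$ is a Wiener process with positive-definite intensity $\Sigma$. The kernel $A$ is a finite real matrix measure, so both point and distributed lags are allowed. We require $\Phi(\zeta)=\zeta I-\hat A(\zeta)$ to be nonsingular on $\operatorname{Re}\zeta\ge0$. Then $\Psi=\Phi^{-1}$ is the transform of the moving-average kernel $B$, with $B(0)=I$.

Following Barnett and Seth (2017), we assume that $X$ alone has a minimum-phase moving-average representation, with transfer function $\Psi'$ and kernel $B'$, where $B'(0)=I$ and $B'$ has a right derivative at $0$. They show that its noise intensity is $\Sigma_{xx}$. The full and reduced mean-square prediction errors are

$$\mathcal E(h)=\int_0^h[B\Sigma B^{\mathsf T}]_{xx}\,dt,\qquad \mathcal E'(h)=\int_0^hB'\Sigma_{xx}B'^{\mathsf T}dt,$$

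and the two measures of GC from $Y$ to $X$ are

$$\mathcal F(h)=\log\frac{\det\mathcal E'(h)}{\det\mathcal E(h)},\qquad \mathcal R=\lim_{h\to0}\frac{\mathcal F(h)}h. \tag{2}$$

### 2.1 An operator form for finite-horizon causality

Put $\Sigma_{yy|x}=\Sigma_{yy}-\Sigma_{yx}\Sigma_{xx}^{-1}\Sigma_{xy}$ and

$$P=\Psi'\Sigma_{xx}^{1/2},\qquad Q_1=(\Psi_{xx}+\Psi_{xy}\Sigma_{yx}\Sigma_{xx}^{-1})\Sigma_{xx}^{1/2},\qquad Q_2=\Psi_{xy}\Sigma_{yy|x}^{1/2}.$$

On the imaginary axis, the spectrum of $X$ is $PP^*=Q_1Q_1^*+Q_2Q_2^*$. This is Geweke's division into intrinsic and causal power. Define

$$U=(P^{-1}Q_1)^{\mathsf T},\qquad V=(P^{-1}Q_2)^{\mathsf T}. \tag{3}$$

Then $U^*U+V^*V=I$ on the axis. Since $P$ is outer, the Smirnov maximum principle shows that $U$ and $V$ are analytic contractions on the half-plane. The spectral GC is $-\log|\det U|^2$.

Let $p_1,\dots,p_n\in L^2([0,h];\mathbb R^n)$ be the transposed rows of the kernel of $P$. The transposed rows of the kernels of $Q_1$ and $Q_2$ are $U_hp_i$ and $V_hp_i$. Hence

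$$\mathcal E'(h)_{ij}=\langle p_i,p_j\rangle,\qquad \mathcal E(h)_{ij}=\langle\mathcal A_hp_i,p_j\rangle,\qquad \mathcal A_h=U_h^*U_h+V_h^*V_h\le I. \tag{4}$$

### 2.2 Geweke's condition

*Geweke's condition* is that $\det U$ has no zeros in the half-plane. By Jacobi's identity for complementary minors, this is equivalent to

$$\det\big(\Phi_{yy}-\Sigma_{yx}\Sigma_{xx}^{-1}\Phi_{xy}\big)\ne0\qquad(\operatorname{Re}\zeta>0). \tag{5}$$

With uncorrelated residuals, it says that the source has no exponentially growing mode when feedback from the target is cut. It is automatic if there is also no feedback.

In general, let $\zeta_1,\zeta_2,\dots$ be the zeros in the half-plane, counted with multiplicity, and define the *defect*

$$\mathcal D=2\sum_j\operatorname{Re}\zeta_j .$$

Appendix A shows that $0\le\mathcal D\le\mathcal R$. Geweke's condition is $\mathcal D=0$.

## 3 Horizon bounds

For $x>0$, let $\mathcal J_x$ be the finite Hankel transform on $L^2[0,1]$,

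$$(\mathcal J_xf)(s)=\sqrt x\int_0^1J_0\big(2\sqrt{xst}\big)f(t)\,dt,$$

and let $\mu_0(x)\ge\mu_1(x)\ge\cdots$ be the eigenvalues of $\mathcal J_x^2$. These are the circular prolate eigenvalues of Slepian (1964). In particular, $\mu_0(x)$ is the largest fraction of its energy that a radial function on the plane can place in the unit disc, if its wavenumbers are at most $2\sqrt x$. Set

$$\ell_j(x)=-\log\big(1-\mu_j(x)\big),\qquad \Lambda_n(x)=\sum_{j<n}\ell_j(x).$$

We have $\sum_j\ell_j(x)=x$ (Appendix F).

After rescaling, $\mathcal J_x^2$ is the order-zero Bessel kernel on $(0,4x)$. Bothner (2016, Corollary 1.10) proves that, for fixed $j$ and $x\to\infty$,

$$1-\mu_j(x)=\frac{\pi\,2^{4j+3}}{(j!)^2}\,(2\sqrt x)^{2j+1}e^{-4\sqrt x}\,\big(1+o(1)\big). \tag{6}$$

### 3.1 Univariate targets

**Result 1.** *If $n=1$ and Geweke's condition holds, then for every $h>0$*

$$\mathcal F(h)\le\ell_0(\mathcal Rh). \tag{7}$$

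*For all $\mathcal R,h>0$ this is best possible, even among bivariate processes with no feedback and uncorrelated residuals.*

Equivalently, the source can explain at most a fraction $\mu_0(\mathcal Rh)$ of the target's reduced prediction error.

The square root has a simple origin. Under Geweke's condition, $|1/U|\le e^{\mathcal R/\sigma}$ on $\operatorname{Re}\zeta\ge\sigma$, by (15) below. Weighting signals on $[0,h]$ by $e^{-\sigma t}$ costs a factor $e^{\sigma h}$, so $\|U_h^{-1}\|\le e^{\sigma h+\mathcal R/\sigma}$. Taking $\sigma=\sqrt{\mathcal R/h}$ gives $\mathcal F(h)\le4\sqrt{\mathcal Rh}$. Result 1 is the exact form of this estimate.

To remove Geweke's condition, let $(\mathcal If)(t)=\int_0^tf$ on $L^2[0,1]$, and define

$$L(x,y)=2\log\Big\|e^{x\mathcal I}\big(I+\tfrac y2\mathcal I\big)\big(I-\tfrac y2\mathcal I\big)^{-1}\Big\|.$$

Appendix B shows that

$$L(x,0)=\ell_0(x),\qquad y\le L(x,y)\le y+\ell_0(x). \tag{8}$$

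**Result 2.** *For every CTVAR, in the positive-semidefinite order,*

$$\mathcal E(h)\ \ge\ \exp\!\big[-L\big((\mathcal R-\mathcal D)h,\ \mathcal Dh\big)\big]\;\mathcal E'(h). \tag{9}$$

*For $n=1$, $h>0$ and any prescribed $0\le\mathcal D<\mathcal R$, the supremum of $\mathcal F(h)$ is exactly $L((\mathcal R-\mathcal D)h,\mathcal Dh)$.*

By (8), the ceiling is $\mathcal Dh+O(\sqrt h)$. That is, *only the defect can accumulate linearly with the horizon*. Letting $\mathcal D\to\mathcal R$ shows that $\mathcal Rh$ is the best bound without any condition.

The inequalities are proved in Appendix B, and their sharpness in Appendix D.

### 3.2 Filtering

A *target filter* is a real causal filter $G(\zeta)$ applied to $X$, with $G$ and $G^{-1}$ bounded and analytic on the half-plane and $G(+\infty)=I$. It multiplies $P$, $Q_1$ and $Q_2$ on the left by $G$. It therefore changes the $p_i$ in (4), but leaves $U$, $V$ and $\mathcal A_h$ unchanged.

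The operator $I-\mathcal A_h$ is compact (Appendix B). Let $a_0\le a_1\le\cdots$ be the eigenvalues of $\mathcal A_h$ below $1$, continued by ones if there are finitely many.

**Result 3.** *For a given CTVAR and horizon $h$, the set of values of $\mathcal F(h)$ obtainable by target filtering has closure*

$$\Big[\,0,\ \sum_{j<n}\log\frac1{a_j}\,\Big]. \tag{10}$$

The proof is in Appendix C. Filtering can thus always suppress GC at a chosen horizon as far as we please, but can amplify it only up to a filter-invariant limit.

### 3.3 Multivariate targets

Let $M_n(x)$ be the supremum of $\mathcal F(h)$ over CTVARs with an $n$-dimensional target, $\mathcal D=0$ and $\mathcal Rh=x$.

**Result 4.** *$M_n(x)=\Lambda_n(x)$ for $n=1,2$. For every $n$ and every $0<\gamma\le1$,*

$$\Lambda_n(x)\le M_n(x)\le n\log\frac1\gamma+\sum_{j\ge0}\log\big(1-\gamma+\gamma e^{\ell_j(x)}\big). \tag{11}$$

*For fixed $n$ and $x\to\infty$, we have $M_n(x)=\Lambda_n(x)+O(x^{-1/2})$, and hence*

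$$M_n(x)=4n\sqrt x-\frac{n^2}2\log x-n\log\pi-(3n^2+n)\log2+2\sum_{j<n}\log j!+o(1). \tag{12}$$

The upper bounds are proved in Appendices E and F, and the lower bound in Appendix D. The near-extremal processes do not share the rate among $n$ independent channels. They put all of it into one channel, which a filter then spreads over the $n$ components of the target.

### 3.4 Discrete time

Consider a VAR process satisfying the conditions of Geweke (1982), for example a suitably regular subsampled CTVAR. Write $\mathcal F_m$ for its $m$-step GC. Geweke's condition now refers to the open unit disc.

Let $L_k$ be the Laguerre polynomials. Let $\mu^{(m)}_0(F)\ge\mu^{(m)}_1(F)\ge\cdots$ be the eigenvalues, continued by zeros, of the matrix

$$\Big[\int_0^FL_j(t)L_k(t)e^{-t}\,dt\Big]_{0\le j,k<m}, \tag{13}$$

and put $\ell_j^{(m)}=-\log(1-\mu_j^{(m)})$.

**Result 5.** *Under Geweke's condition, the supremum of $\mathcal F_m$ given $\mathcal F_1=F>0$ is $\sum_{j<n}\ell_j^{(m)}(F)$ for $n=1,2$. For all $n$ it satisfies (11), with $\ell_j^{(m)}(F)$ in place of $\ell_j(x)$.*

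The proof is in Appendix E. For example, the best two-step bound for a univariate target is

$$\mathcal F_2\le\mathcal F_1+2\operatorname{arsinh}(\mathcal F_1/2).$$

## 4 Filtering analysis for a minimal CTVAR process with causal delay

The minimal model of Barnett and Seth (2017), with uncorrelated unit-intensity noise, is

$$dX=[-aX(t)+cY(t-\tau)]\,dt+dW_x,\qquad dY=-bY(t)\,dt+dW_y,$$

where $a,b>0$ and $c\ne0$. With $k=\sqrt{b^2+c^2}$, we have

$$P=\frac{\zeta+k}{(\zeta+a)(\zeta+b)},\qquad U=\frac{\zeta+b}{\zeta+k},\qquad V=\frac{c\,e^{-\tau\zeta}}{\zeta+k},\qquad \mathcal R=k-b.$$

For $h\le\tau$, the delay gives $V_h=0$. Any $f\in L^2[0,h]$ can be written as $\dot g+kg$ with $g(0)=0$, and then $U_hf=\dot g+bg$. Let $\omega>0$ be the unique solution of

$$\omega h+\arctan(\omega/b)+\arctan(\omega/k)=\pi,$$

and put $\theta=(\omega^2+k^2)/(\omega^2+b^2)$. Then $\omega\cot\omega h=(\omega^2-bk)/(b+k)$, and integration by parts gives

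$$\theta\|U_hf\|^2-\|f\|^2=(\theta-1)\int_0^h\big(\dot g-\omega\cot(\omega t)\,g\big)^2dt .$$

The right side is nonnegative, and vanishes for $g=\sin\omega t$. So $a_0=1/\theta$, and the range (10) is

$$\Big[\,0,\ \log\Big(1+\frac{c^2}{b^2+\omega^2}\Big)\Big].$$

The upper end is the spectral GC at the angular frequency $\omega$.

For the reference parameters of that study ($1/a=5$, $1/b=6$, $1/c=8$ and $\tau=30$, all in ms), the unfiltered value is $\mathcal F(\tau)\approx0.23$. Filtering can move it anywhere between $0$ and approximately $0.38$, while $\mathcal R\tau=1.25$.

## 5 Discussion

### 5.1 Relationship to previous work

Noncausality at multiple horizons was studied by Dufour and Renault (1998) in discrete time, and by Comte and Renault (1996) and Florens and Fougère (1996) in continuous time. Quantitative measures are due to Dufour and Taamouti (2010) and Barnett and Seth (2017, 2019). Barnett et al. (2025) compute the GC rate for Ornstein–Uhlenbeck processes. The linear bound $\mathcal F_m\le m\mathcal F_1$ follows from the chain rule for mutual information, and we regard it as known. We are not aware of an earlier sublinear bound.

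Several of our ingredients are classical:

- The numbers $1-a_j$ are squared partial canonical correlations between past and future (cf. Jewell and Bloomfield, 1983).
- The defect is analogous to the unstable-pole term in Bode's integral, whose link to information rates in feedback loops was developed by Elia (2004).
- Our extremal function, and subordination to it, are familiar from the Krzyż problem (Hummel et al., 1977).
- The connection of $e^{-x/\zeta}$ with the Hankel transform is classical, and $\sum\ell_j(x)=x$ is a known hard-edge gap probability (Forrester, 1993).
- Inequality (19) is a determinant analogue of the operator-norm extremality of model operators (Pták and Young, 1980). Its proof adapts the subordination inequality of Rogosinski (1943).
- The rank reduction in Appendix E.3 is that of Barvinok (1995) and Pataki (1998).

### 5.2 Original contributions

1. A sharp square-root law for finite-horizon and multi-step GC.
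2. The exact ceiling for a univariate target when Geweke's condition fails.
3. The multivariate ceiling, exactly for $n=2$ and to within $o(1)$ for all $n$.
4. The exact range of finite-horizon GC under target filtering.

### 5.3 Implications for causal inference from neurophysiological recordings

Barnett and Seth (2017) left open what form filter-induced distortion might take. Result 3 gives its full extent when the filter is unknown but causal and invertible. A small $\mathcal F(h)$ then gives no upper bound on the underlying rate, whereas a large one gives a lower bound. Under Geweke's condition, with $n=1$, that bound is $\mathcal R\ge\mathcal F(h)^2/(16h)$, which improves on $\mathcal F(h)/h$ when $\mathcal F(h)>16$. Inverting (7) improves on both.

Result 2 also applies to conditional GC. Adjoin the conditioning variables to the target and take the $xx$ block of (9). The relevant rate and defect are then those into the enlarged target.

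### 5.4 General remarks, limitations and future research directions

1. We conjecture that $M_n=\Lambda_n$ for all $n$, but have not proved this for $n\ge3$.
2. The bounds are envelopes, and the near-extremal process depends on $h$. For any fixed stationary process, $\mathcal F(h)\to0$ as $h\to\infty$.
3. The improvement over the linear bound is slight when $\mathcal Rh$ is small. Truncating the Bessel series to rank $n$ gives $x-\Lambda_n(x)=O(x^{2n+1})$.
4. Our results concern population quantities. The filters in Result 3 may be poorly conditioned, and we have not considered measurement noise.

### 5.5 Summary

Under Geweke's condition, a steady flow of information yields finite-horizon GC that grows at most as the square root of the horizon. Linear growth of the ceiling requires that condition to fail, and its slope is then the defect.

## Appendix A. The rate and the zeros of $U$

Let $\tilde B=[B\Sigma]_{xx}\Sigma_{xx}^{-1}$, whose transform is $Q_1\Sigma_{xx}^{-1/2}$. Let $C$ and $C'$ be the right derivatives of $\tilde B$ and $B'$ at $0$. Then

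$$\mathcal E(h)=h\Sigma_{xx}+\tfrac12h^2(C\Sigma_{xx}+\Sigma_{xx}C^{\mathsf T})+o(h^2),$$

and likewise for $\mathcal E'$ with $C'$. Hence $\mathcal R=\operatorname{tr}(C'-C)$.

As $\sigma\to+\infty$, the transform of $\tilde B$ is $\sigma^{-1}(I+C/\sigma+o(1/\sigma))$, and likewise for $B'$. Writing $u=\det U$, we obtain

$$u(\sigma)=1-\mathcal R/\sigma+o(1/\sigma). \tag{14}$$

Since $|u|\le1$, canonical factorisation gives a constant $\eta\ge0$ and a positive measure $\nu$ with

$$-\log|u(\sigma)|=\eta\sigma+\int\frac{\sigma\,\nu(d\omega)}{\sigma^2+\omega^2}+\sum_j\log\left|\frac{\sigma+\bar\zeta_j}{\sigma-\zeta_j}\right|.$$

Every term is nonnegative. Multiply by $\sigma$ and let $\sigma\to\infty$. By (14) and Fatou's lemma, $\eta=0$, and both $\nu(\mathbb R)$ and $\mathcal D$ are finite.

For $\sigma\ge\mathcal D$, $\sigma$ times the $j$th logarithm is at most $8\operatorname{Re}\zeta_j$, and it tends to $2\operatorname{Re}\zeta_j$. Dominated convergence and $u(+\infty)=1$ therefore give

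$$u(\zeta)=\exp\Big(-\int\frac{\nu(d\omega)}{\zeta-i\omega}\Big)\prod_j\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j},\qquad \nu(\mathbb R)=\mathcal R-\mathcal D. \tag{15}$$

## Appendix B. Proof of the bounds in Results 1 and 2

By (15), for large $\operatorname{Re}\zeta$ we have $1/u=\exp\hat\kappa$, where

$$\kappa(t)=\int e^{i\omega t}\nu(d\omega)+\sum_je^{it\operatorname{Im}\zeta_j}\,\frac{2\sinh(t\operatorname{Re}\zeta_j)}t .$$

Since $\sinh$ is superadditive on $[0,\infty)$,

$$|\kappa(t)|\le\kappa_*(t):=\mathcal R-\mathcal D+\frac{2\sinh(\mathcal Dt/2)}t .$$

Let $K$ and $K_*$ be causal convolution with $\kappa$ and $\kappa_*$ on $L^2[0,h]$. Then $u_h^{-1}=e^K$, and the exponential series gives $|e^Kf|\le e^{K_*}|f|$ pointwise. Moreover,

$$\exp\hat\kappa_*=e^{(\mathcal R-\mathcal D)/\zeta}\,\frac{\zeta+\mathcal D/2}{\zeta-\mathcal D/2}.$$

Rescaling $[0,h]$ to $[0,1]$ turns $1/\zeta$ into $h\mathcal I$. Hence $\|u_h^{-1}\|^2\le e^L$, where $L=L((\mathcal R-\mathcal D)h,\mathcal Dh)$.

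The singular values of $\operatorname{adj}U$ are products of those of $U$, so $\operatorname{adj}U$ is a contraction. Since $(\operatorname{adj}U)U=uI$, we get

$$\langle\mathcal A_hf,f\rangle\ge\|U_hf\|^2\ge\|u_hf\|^2\ge e^{-L}\|f\|^2. \tag{16}$$

Together with (4), this proves (9). It also gives $0\le I-\mathcal A_h\le I-u_h^*u_h$. As $u_h-I=e^{-K}-I$ is compact, so is $I-\mathcal A_h$.

It remains to prove (8). Put $E_r=e^{-r\mathcal I}$. The operator $\mathcal I+\mathcal I^*$ is the projection onto the constant function $1$, and

$$(E_r1)(t)=\sum_k\frac{(-rt)^k}{(k!)^2}=J_0(2\sqrt{rt}).$$

Integrating $\frac d{dr}E_rE_r^*=-E_r(\mathcal I+\mathcal I^*)E_r^*$ shows that $I-E_xE_x^*$ has kernel $\int_0^xJ_0(2\sqrt{rs})J_0(2\sqrt{rt})\,dr$. That is,

$$I-E_xE_x^*=\mathcal J_x^2. \tag{17}$$

So the squared singular values of $e^{x\mathcal I}$ are $e^{\ell_j(x)}\ge1$, and $L(x,0)=\ell_0(x)$.

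For $M=(I+\frac y2\mathcal I)(I-\frac y2\mathcal I)^{-1}$,

$$M^*M-I=y\,(I-\tfrac y2\mathcal I^*)^{-1}(\mathcal I+\mathcal I^*)(I-\tfrac y2\mathcal I)^{-1}.$$

This has rank at most one, with eigenvalue $y\int_0^1e^{y(1-t)}dt=e^y-1$. Hence $\|M\|^2=e^y$. The two inequalities in (8) follow, because $e^{x\mathcal I}$ decreases no norm and has squared norm $e^{\ell_0(x)}$.

## Appendix C. The range under filtering

By (4), $e^{-\mathcal F(h)}$ is the determinant of the compression of $\mathcal A_h$ to the span of the $p_i$. By the min–max principle, it lies between $a_0\cdots a_{n-1}$ and $1$. Both ends are approached by suitable real $n$-dimensional subspaces, since $I-\mathcal A_h$ is real and compact. We must show that filtering can approximate any such subspace.

Take $G=\exp\hat c$, where $c$ is a real $C^1$ matrix kernel with compact support in $[0,\infty)$. Then $G^{\pm1}-I$ are transforms of integrable kernels with integrable derivatives. So $\Phi\operatorname{diag}(G^{-1},I)$ again has the form required in (1). The filtered process is thus a CTVAR with the same $\Sigma$, $U$ and $V$, and hence the same $\mathcal R$ and $\mathcal D$.

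Let $k$ be any real $C^1$ matrix kernel on $[0,h]$. The Volterra series

$$c=\sum_{j\ge1}(-1)^{j-1}k^{*j}/j$$

converges in $C^1[0,h]$. Extend its sum to a compactly supported $C^1$ kernel. The resulting filter has impulse response $I\delta+k$ on $[0,h]$, so it replaces the kernel $p$ of $P$ there by $p+k*p$.

Because $P$ is outer, the kernels $k*p$ are dense in $L^2([0,h];\mathbb R^{n\times n})$. Hence so are the kernels $p+k*p$, and both ends of (10) are approached. Intermediate values are attained because $\mathcal F(h)$ depends continuously on $c$ along line segments.

## Appendix D. Processes that approach the bounds

Rescale time so that $h=1$. Fix $x>0$ and $y=2q\ge0$. For $\varepsilon>0$ and an integer $N\ge1$, set

$$u(\zeta)=\Big(\frac{\zeta+\varepsilon}{\zeta+\varepsilon+x/N}\Big)^N\frac{\zeta-q}{\zeta+q},$$

omitting the last factor if $q=0$.

On the imaginary axis, $1-|u|^2$ is positive and decays as a positive multiple of $\omega^{-2}$. It therefore equals $|v_0|^2$ for a real, strictly proper rational function $v_0$ with no zeros or poles in $\operatorname{Re}\zeta\ge0$. Put

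$$v=e^{-\zeta}v_0,\qquad \beta=\frac{\beta_0}{\zeta+1},\qquad \alpha=\frac{1+v\beta}u .$$

If $q=0$, take $\beta_0=0$. Otherwise choose $\beta_0$ so that $1+v(q)\beta(q)=0$. In both cases $\alpha$ is analytic on the half-plane, and $u\alpha-v\beta=1$. Define $\Sigma=I$ and

$$\Psi=\frac1{\zeta+1}\begin{pmatrix}u&v\\ \beta&\alpha\end{pmatrix},\qquad \Phi=(\zeta+1)\begin{pmatrix}\alpha&-v\\ -\beta&u\end{pmatrix}.$$

Each entry of $\zeta I-\Phi$ has the form $r_1+e^{-\zeta}r_2$, with $r_1$ and $r_2$ proper rational. Their only possible unstable pole is at $q$, and it cancels in the sum. It leaves a multiple of $(1-e^{-(\zeta-q)})/(\zeta-q)$, which is the transform of $e^{qt}$ on $[0,1]$. So $A$ is a finite measure. Since $\det\Phi=(\zeta+1)^2$, the process is a CTVAR. It has no feedback when $y=0$.

The spectrum of $X$ is $1/(1+\omega^2)$, so $P=1/(\zeta+1)$, $U=u$ and $V=v$. By (14), $\mathcal R=x+y$, and $\mathcal D=y$. The unit delay gives $V_h=0$. For $n>1$, append $n-1$ independent Ornstein–Uhlenbeck components to the target. This adds only an identity block to $\mathcal A_h$.

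By Appendix C, filtered versions of this process have $\mathcal F(1)$ arbitrarily close to the logarithm of the product of the $n$ largest squared singular values of $u_h^{-1}$. As $\varepsilon\to0$ and $N\to\infty$,

$$u_h^{-1}=\Big(I+\frac xN\mathcal I(I+\varepsilon\mathcal I)^{-1}\Big)^N(I+q\mathcal I)(I-q\mathcal I)^{-1}\ \longrightarrow\ e^{x\mathcal I}(I+q\mathcal I)(I-q\mathcal I)^{-1}$$

in operator norm. Taking $n=1$ proves sharpness in Results 1 and 2. Taking $y=0$ and using (17) gives $M_n(x)\ge\Lambda_n(x)$.

## Appendix E. Discrete-time inequalities

### E.1 Reduction to Toeplitz matrices

Define $U$ and $V$ as in (3), now on the unit disc, with $P=\Psi'\Sigma_{xx}'^{1/2}$. Then $U$ is an analytic contraction and $|\det U(0)|^2=e^{-F}$, where $F=\mathcal F_1$. The rest of E.1–E.3 uses only these two properties and the absence of zeros of $u=\det U$.

Let $U_m$ be multiplication by $U$ modulo $z^m$, acting on vector polynomials of degree less than $m$. Write the eigenvalues of $U_mU_m^*$ as $e^{-s_j(U)}$, with $s_0\ge s_1\ge\cdots\ge0$. Since $U_m$ is block triangular, $\sum_js_j(U)=mF$. The discrete form of (4) and the min–max principle give

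$$\mathcal F_m\le\sum_{j<n}s_j(U). \tag{18}$$

We may assume $F>0$, since otherwise every $s_j$ vanishes. The comparison function is

$$u_*(z)=\exp\Big(-\frac F2\,\frac{1+z}{1-z}\Big).$$

Let $H$ be multiplication by $\frac12(1+z)/(1-z)$ modulo $z^m$. Then $H+H^*=\mathbf 1\mathbf 1^{\mathsf T}$, and the Laguerre generating function gives $e^{-tH}\mathbf 1=(e^{-t/2}L_k(t))_{k<m}$. The computation leading to (17) now shows that $I-(u_*)_m(u_*)_m^*$ is the matrix (13). Hence $s_j(u_*)=\ell_j^{(m)}(F)$.

Multiply $u$ by a unimodular constant so that $u(0)>0$. Then $-\log u$ has positive real part and equals $F/2$ at the origin. So $u=u_*\circ\varphi$, where $\varphi$ is an analytic self-map of the disc with $\varphi(0)=0$.

By Carathéodory's inequality, the nonconstant Taylor coefficients of $-\log u$ have modulus at most $F$. Those of $-\log u_*$ equal $F$. Exponentiating gives entrywise domination of $u_m^{-1}$ by $(u_*)_m^{-1}$, so $s_0(u)\le s_0(u_*)$. This is the upper bound for $n=1$.

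### E.2 A determinant comparison

Let $T$ be a contraction on $\mathbb C^N$, with eigenvalues $w_1,\dots,w_N$ in the open disc. Let $b$ be the Blaschke product with these zeros, and $S_b$ the compression of multiplication by $z$ to $H^2\ominus bH^2$. We claim that, for every polynomial $g$ and every $t>0$,

$$\det\big(tI+g(T)^*g(T)\big)\le\det\big(tI+g(S_b)^*g(S_b)\big). \tag{19}$$

Choose an orthonormal basis that triangularises $T$, so that $E_r=\operatorname{span}(e_1,\dots,e_r)$ is invariant and $Te_r\in w_re_r+E_{r-1}$. By Gram–Schmidt, the left side of (19) is

$$\prod_{r=1}^N\ \min_{\xi\in e_r+E_{r-1}}\big(t\|\xi\|^2+\|g(T)\xi\|^2\big). \tag{20}$$

Let $k_r=\sqrt{1-|w_r|^2}/(1-\bar w_rz)$, and let $b_r$ be the Blaschke product with zeros $w_1,\dots,w_r$. We have $\langle T^je_r,e_r\rangle=w_r^j$. In a unitary dilation of $T$, the spectral measure of $e_r$ is therefore $|k_r|^2d\theta/2\pi$. So $\|f(T)e_r\|\le\|fk_r\|_{H^2}$ for every polynomial $f$.

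By Cayley–Hamilton, adding a polynomial multiple of $\prod_{i\le r}(z-w_i)$ to $f$ does not change $f(T)e_r$. Minimising over such additions gives

$$\|f(T)e_r\|\le\operatorname{dist}(fk_r,\ b_rH^2). \tag{21}$$

For $S_b$, the vectors $e_r^0=(b/b_r)k_r$ form a triangularising orthonormal basis, and (21) is an equality. Also, $e_r^0$ is cyclic for the $r$th invariant subspace. The $r$th minimiser in (20) for $S_b$ is thus $f(S_b)e_r^0$ for some polynomial $f$ with $f(w_r)=1$.

The vector $f(T)e_r$ is admissible in the $r$th minimum for $T$. Applying (21) to $f$ and to $gf$ shows that each factor in (20) is at most the corresponding factor for $S_b$. This proves (19).

Now fix $0<\gamma<1$ and put $d(U)=\det(\gamma I+(1-\gamma)U_mU_m^*)$. We apply (19) twice.

*From $U$ to $u$.* Suppose first that $U$ is a rational inner function. Let $T$ be the compressed shift on $\mathcal K=H^2(\mathbb C^n)\ominus UH^2(\mathbb C^n)$. Its eigenvalues are the zeros of $\det U$, with multiplicity.

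Let $\Pi_m$ be the projection onto polynomials of degree less than $m$. Then

$$I-U_mU_m^*=\Pi_mP_{\mathcal K}\Pi_m,\qquad P_{\mathcal K}\Pi_mP_{\mathcal K}=I-T^mT^{*m},$$

on the ranges of $\Pi_m$ and $P_{\mathcal K}$ respectively. These operators have the same nonzero eigenvalues, so $d(U)=\det(\gamma I+(1-\gamma)T^mT^{*m})$. Applying (19) with $g=z^m$ gives $d(U)\le d(\det U)$.

Every square analytic contraction on the disc is a locally uniform limit of rational inner functions (the matrix form of Carathéodory's theorem; see Potapov, 1955). Both sides depend continuously on the first $m$ Taylor coefficients, so $d(U)\le d(u)$ in general.

*From $u$ to $u_*$.* Take $T=\varphi_m$, which is a nilpotent contraction, so that $b=z^m$. Let $g$ be the Taylor polynomial of $u_*$ of degree $m-1$. Then $g(T)=u_m$ and $g(S_b)=(u_*)_m$. Hence $d(u)\le d(u_*)$.

Multiplying by $e^{mF}$, we obtain

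$$\sum_j\log\big(1-\gamma+\gamma e^{s_j(U)}\big)\le\sum_j\log\big(1-\gamma+\gamma e^{s_j(u_*)}\big).$$

Each term on the left is at least $\max(0,\,s_j(U)+\log\gamma)$. Therefore

$$\sum_{j<n}s_j(U)\le n\log\frac1\gamma+\sum_j\log\big(1-\gamma+\gamma e^{\ell_j^{(m)}(F)}\big). \tag{22}$$

For $\gamma=1$, this follows directly from $\sum s_j=mF$.

### E.3 Two-dimensional targets

We show that, for $n=2$,

$$s_0(U)+s_1(U)\le s_0(u_*)+s_1(u_*). \tag{23}$$

For $m=1$, both sides equal $F$, so let $m\ge2$. Write $\operatorname{vol}_k(M)$ for the product of the $k$ largest singular values of $M$. This is the largest factor by which $M$ expands $k$-dimensional volume. Put $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

*From $U$ to $u$.* If matrices $M_1$ and $M_2$ decrease no norm, then

$$\operatorname{vol}_4(M_1M_2)\ge\operatorname{vol}_2(M_1)\operatorname{vol}_2(M_2).$$

To see this, take a four-dimensional subspace containing both an optimal plane for $M_2$ and the preimage under $M_2$ of an optimal plane for $M_1$. Each map expands the volume of the relevant subspace by at least its factor on the plane inside it.

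Take $M_1=U_m^{-1}$ and $M_2=(\operatorname{adj}U)_m^{-1}$. Since $\operatorname{adj}U=JU^{\mathsf T}J^{-1}$, transposition and time reversal show that these have the same singular values. Their product is $u_m^{-1}\otimes I_2$. Hence $\operatorname{vol}_2(U_m^{-1})\le\operatorname{vol}_2(u_m^{-1})$.

*From $u$ to $u_*$.* Let $T=\varphi_m$, and let $g$ be the Taylor polynomial of $1/u_*$ of degree $m-1$, so that $g(T)=u_m^{-1}$. Let $\xi_1,\xi_2$ span an optimal plane for $g(T)$.

For a matrix $C$ with $m$ columns, define $\iota\xi=\sum_{k<m}z^kCT^k\xi$. Then $S^*\iota=\iota T$, where $S^*$ is the backward shift. The inner product $\langle\iota\xi,\iota\xi'\rangle$ is linear in $C^*C$, and equals $\langle\xi,\xi'\rangle$ when $C^*C=I-T^*T$.

Preserving the Gram matrices of the pairs $(\xi_1,\xi_2)$ and $(g(T)\xi_1,g(T)\xi_2)$ imposes eight real linear conditions on $C^*C$. If $C^*C$ has rank $r\ge3$, the Hermitian matrices supported on its range have real dimension $r^2>8$. We can then move $C^*C$, preserving the conditions and positive semidefiniteness, until its rank drops. So we may take $C$ to have two rows.

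The range of $\iota$ is now an $S^*$-invariant subspace of dimension at most $m$ in the $2m$-dimensional space $\mathcal P$ of $\mathbb C^2$-valued polynomials of degree less than $m$. Enlarge it to an invariant subspace $E\subset\mathcal P$ of dimension $m$. With $M=g(S^*)$ acting on $\mathcal P$, we have

$$\operatorname{vol}_2(u_m^{-1})\le\operatorname{vol}_2(M|_E).$$

By Beurling–Lax, $E=H^2\ominus\Theta H^2$, where $\Theta$ is $2\times2$ inner and $\det\Theta$ is a unimodular multiple of $z^m$. For $f_1,f_2\in E$, the functions $\Theta^*f_i$ have only negative Fourier modes. So

$$\det[f_1,f_2]=\det\Theta\cdot\det[\Theta^*f_1,\Theta^*f_2]$$

has no $z^{m-1}$ term. This says that the antiunitary map $f\mapsto z^{m-1}J\overline{f(z)}$, for $|z|=1$, takes $E$ onto $\mathcal P\ominus E$. It also intertwines $M$ with $M^*$.

Thus $M$ is block triangular with respect to $E$ and $\mathcal P\ominus E$, and its two diagonal blocks have the same singular values. Taking the direct sum of an optimal plane for each block gives

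$$\operatorname{vol}_2(M|_E)^2\le\operatorname{vol}_4(M)=\operatorname{vol}_2\big((u_*)_m^{-1}\big)^2 .$$

This proves (23).

### E.4 Sharpness

For $0<r<1$, let $u(z)=u_*(rz)$. Let $v=z^mv_0$, where $v_0$ is real and outer with $|v_0|^2=1-|u|^2$ on the circle. Take

$$\Psi=\begin{pmatrix}u/u(0)&v\\0&1\end{pmatrix},\qquad \Sigma=\operatorname{diag}\big(u(0)^2,\,1\big),$$

and append $n-1$ independent unit white noises to the target. The target is white, $\mathcal F_1=F$, Geweke's condition holds, and $V_m=0$.

Filters of the form $\exp(\text{matrix polynomial})$ can produce any first $m$ reduced moving-average coefficients with leading coefficient $I$. The spans of the resulting $p_i$ are dense among real $n$-dimensional subspaces. So (18) is approached by filtering. Letting $r\to1$ gives the lower bound in Result 5. The upper bounds are (22), (23) and the last paragraph of E.1.

## Appendix F. Passage to continuous time

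Assume $\mathcal D=0$, and put $x=\mathcal Rh$. For an integer $N$, let $\sigma=2N/h$ and $z=(\sigma-\zeta)/(\sigma+\zeta)$.

The map $f\mapsto\sqrt{2\sigma}\,f(z(\zeta))/(\sigma+\zeta)$ identifies the Hardy spaces of the disc and the half-plane, and respects multiplication by bounded analytic functions. Under it, $U$ becomes an analytic contraction $U^{(N)}$ on the disc, with zero-free determinant. Its parameter is $F_N=-2\log|u(\sigma)|$, and $NF_N\to x$ by (14).

Truncation to degree less than $N$ becomes the projection $\Pi_N$ onto the complement of $z^NH^2$. Truncation to $[0,h]$ is the projection $\Pi$ onto the complement of $e^{-h\zeta}H^2$. Since $z^N\to e^{-h\zeta}$ boundedly and pointwise on the imaginary axis, $\Pi_N\to\Pi$ strongly.

Extend the $p_i$ by zero, and write $\operatorname{Gram}$ for the Gram determinant. By (4),

$$\mathcal F(h)\le\log\frac{\operatorname{Gram}(\Pi p_i)}{\operatorname{Gram}(\Pi Up_i)}=\lim_{N\to\infty}\log\frac{\operatorname{Gram}(\Pi_Np_i)}{\operatorname{Gram}(\Pi_NUp_i)}\le\liminf_{N\to\infty}\sum_{j<n}s_j(U^{(N)}), \tag{24}$$

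where the $s_j$ are computed with $m=N$. The denominators are nonzero in the limit by (16).

The matrix (13), with $m=N$ and $F=F_N$, has the same nonzero eigenvalues as $\mathcal J^{(N)}\mathcal J^{(N)*}$, where $\mathcal J^{(N)}$ has kernel

$$\sqrt{NF_N}\;e^{-F_Nt/2}\,L_{\lfloor Ns\rfloor}(F_Nt),\qquad 0\le s,t<1.$$

The series $L_k(t)=\sum_j\binom kj(-t)^j/j!$ shows that this kernel converges uniformly to that of $\mathcal J_x$. Hence $\mathcal J^{(N)}\mathcal J^{(N)*}\to\mathcal J_x^2$ in trace norm, so eigenvalues and Fredholm determinants converge.

In particular, $\sum_j\ell_j^{(N)}(F_N)=NF_N$ becomes $\sum_j\ell_j(x)=x$. The sum in (22) equals

$$NF_N+\log\det\big(I-(1-\gamma)\mathcal J^{(N)}\mathcal J^{(N)*}\big),$$

and so converges to the sum in (11). Combining (24) with (22) proves the upper bound in (11). Combining it with (23) proves $M_2(x)\le\Lambda_2(x)$.

Finally, (11) and $\log(1+t)\le t$ give

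$$0\le M_n(x)-\Lambda_n(x)\le\gamma^{-1}\sum_{j<n}e^{-\ell_j}+\gamma\sum_{j\ge n}(e^{\ell_j}-1).$$

Choose $\gamma=e^{-(\ell_{n-1}+\ell_n)/2}$. By (6), for fixed $j$ we have $e^{\ell_{j+1}-\ell_j}=O(1/x)$ and $\ell_j\sim4\sqrt x$. So the first sum, and the $j=n$ term of the second, contribute $O(x^{-1/2})$.

Since $(e^\ell-1)/\ell$ is increasing and $\sum_j\ell_j=x$, the remaining terms contribute at most $\gamma e^{\ell_{n+1}}x/\ell_{n+1}=O(1/x)$. Thus $M_n(x)=\Lambda_n(x)+O(x^{-1/2})$. Summing the logarithms of (6) over $j<n$ gives (12).
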